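# Linear Speedup for Lipschitz Convex Federated Learning on Identical Data with Communication Nearly Linear in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Local steps and gradient compression lower the communication cost of federated learning, but for general convex objectives the total cost still grows polynomially with the length of training. Cutting-plane methods avoid this growth at the price of about $d^2$ bits per worker in dimension $d$. We show that neither cost is necessary. Suppose that $K$ workers share random bits and a data distribution, the objective is convex, stochastic subgradients are bounded, and the number of parallel oracle steps satisfies $T\ge\tilde\Omega(K^2d)$. We give a protocol with the optimal error $O(1/\sqrt{KT})$ in which each worker uploads $\tilde O(Kd)$ bits, and the server broadcasts $\tilde O(K^2d)$ bits, over the entire run. No smoothness is needed. A total of $\Omega(Kd)$ bits is necessary, so the cost is optimal up to a factor $K$ and logarithms. The result concerns oracle calls and bits. The protocol is not computationally efficient.

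## Introduction

In federated learning, several workers train one model and exchange messages through a server. When the workers have identically distributed data, the task is

$$\min_{x\in\mathbb R^d} f(x)=\mathbb E_{\xi\sim\mathcal D}F(x;\xi). \tag{1}$$

A method has *linear speedup* if $K$ workers, each computing $T$ stochastic gradients, do as well as one worker computing $KT$.

Parallel SGD exchanges a full vector at every step. Local SGD communicates less often, and compression shortens the messages. Gao, Xu, and Huang (2021) combined the two, with error compensation on both links. For smooth non-convex problems they obtained linear speedup in $O(K^{3/2}T^{1/2})$ rounds. However, their bound deteriorates as $\delta^{-4}$ in the contraction parameter $\delta$ of the compressor, and the total traffic still grows polynomially in $T$. This leaves a basic question: *must a longer training run communicate more?*

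For non-convex objectives, the lower bound of Tyurin (2025) for random sparsifiers indicates that it must. For general convex objectives, we know of two ways to make the cost nearly independent of $T$. The workers can pass one SGD iterate from each to the next. This costs $\tilde O(d)$ bits per worker but has no parallelism. Alternatively, they can run a cutting-plane method, which is parallel but costs $\tilde O(d^2)$ bits per worker (Salgia et al. 2025). That is the cost of sending the model $d$ times.

| Method | Additional assumption | Parallel steps | Bits uploaded per worker |
|---|---|---|---|
| Relayed SGD | none | $KT$ | $d$ |
| Accelerated minibatch SGD (Lan 2012) | smooth $f$ | $T$ | $d(KT)^{1/4}$ |
| Randomized smoothing (Duchi, Bartlett, and Wainwright 2012) | none | $T$ | $d^{5/4}(KT)^{1/2}$ |
| Ball acceleration (Carmon et al. 2023) | none | $T$ | $d^{4/3}(KT)^{1/3}$ |
| Cutting planes (Salgia et al. 2025) | isotropic sub-Gaussian noise, loss values | $T$ | $d^2$ |
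| **Theorem 3** | shared randomness, $T\ge\tilde\Omega(K^2d)$ | $T$ | $Kd$ |

Table 1: Cost of error $1/\sqrt{KT}$ for convex objectives with bounded stochastic subgradients and large $T$. Logarithms are omitted. Rows 2–4 are charged one vector per round.

We show that parallelism and nearly linear communication can be had together. Our contributions are the following.

- For convex $f$, bounded stochastic subgradients, shared randomness and $T\ge\tilde\Omega(K^2d)$, we obtain linear speedup with $\tilde O(Kd)$ uploaded bits per worker (Theorem 3). The error has no extra logarithm. For fixed $K$, this determines the communication cost of linear speedup as $\tilde\Theta(d)$.
- We design a sequential momentum method that keeps the optimal rate although very large Gaussian noise is added to its gradient sums (Theorem 1). This noise is what makes the messages short.
- We show that $K$ workers can simulate this method almost exactly, $K$ times faster (Theorem 2). The main tool is an essentially exact sampler whose output stays within distance $O(\sqrt{\log T})$ of a shared Gaussian vector, in any dimension.

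Gao, Xu, and Huang assume smoothness, but neither convexity nor bounded gradients, so our theorem does not contain theirs.

## Related Works

**Fewer Rounds.** Woodworth et al. (2021) characterized the round complexity of smooth convex problems in high dimension. Variance reduction makes the number of rounds nearly independent of the sample size (Wang, Wang, and Srebro 2017; Dahan et al. 2026), but relies on smooth losses. Without smoothness, parallelism gives no speedup when $d$ is a large enough polynomial in $T$ and $\log K$ (Nemirovski 1994; Bubeck et al. 2019). Some condition relating $T$ to $d$ is therefore unavoidable.

**Fewer Bits.** Compression on both links is studied by Tang et al. (2019), Gao, Xu, and Huang (2021), and Condat, Maranjyan, and Richtárik (2026). The closest result to ours is the $\tilde O(d^2)$ upper bound of Salgia et al. (2025), which we improve when $K\ll d$. They also state a matching $\Omega(d^2)$ lower bound. That statement cannot hold for all protocols with identical data, because relayed SGD violates it. Theorem 3 shows that, under our assumptions, requiring parallelism does not restore it. Our lower bound follows Braverman et al. (2016) and Barnes, Han, and Özgür (2020).

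**Borrowed Techniques.** We use correlated sampling with side information (Braverman and Rao 2011), in the Poisson form of Li and El Gamal (2018). Noisy dyadic sums come from private counting (Dwork et al. 2010). Our momentum refresh is a multiscale version of a momentum-conserving thermostat (Lowe 1999). Contraction of time averages along Hamiltonian trajectories appears in Wang et al. (2026).

Our Markov kernel is the proximal sampler (Lee, Shen, and Tian 2021; Chen et al. 2022). Lemma 1(a) adapts rejection sampling with stochastic queries (Gopi, Lee, and Liu 2022; Chen et al. 2026). A rejection redraws all $d$ coordinates, which would separate the workers' trajectories. Lemma 1(b) avoids this. The change of variables in Lemma 4 is the one used for Hessian-driven damping (Alvarez et al. 2002).

## Preliminaries

**Assumption 1 (Convexity).** The function $f:\mathbb R^d\to\mathbb R$ is convex. For a known $D$, we write $f^*=\min_{\|x\|\le D}f(x)$.

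**Assumption 2 (Identical data and bounded subgradients).** An oracle call at $x$, by any worker, draws a fresh $\xi\sim\mathcal D$ and returns $g(x;\xi)$. It satisfies $\mathbb E g(x;\xi)\in\partial f(x)$ and $\|g(x;\xi)\|\le G$.

In one *parallel step*, each worker makes at most one oracle call. Between steps, workers may upload bits, which the server broadcasts to everyone. All parties see an unlimited random string that is independent of the problem. Quantities known to all are called *public*. Arithmetic is not charged.

**Notation.** We rescale so that $G=D=1$. The letters $c,C$ denote absolute constants, and $z,z',\zeta$ denote independent standard Gaussian vectors. Let $\ell=\lceil C_*\log T\rceil$ for a sufficiently large constant $C_*$. A quantity is *negligible* if it is at most $T^Ce^{-c\ell}$, with $c,C$ independent of $C_*$.

We minimize $f_\lambda=f+\frac\lambda2\|\cdot\|^2$, where $\lambda\in[1/T,1]$, in epochs. An epoch for $K$ workers, with $K$ a power of two, has $R=2^J$ *segments* of $n$ iterations each. We require

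$$K^2d\ell^{13}\le R<2K^2d\ell^{13},\qquad n\ge K\ell^3,\qquad N:=Rn\le T^2. \tag{2}$$

The other parameters are

$$q=\frac1{K\ell^2},\quad \eta=\frac{10^5}{\lambda N^2},\quad \theta=\frac{\eta N}{d\ell},\quad \gamma=\eta n,\quad h=\gamma\theta,\quad s^2=qnh,\quad \tau^2=\frac\theta\eta,\quad a=\frac{\sqrt h}\theta.$$

Put $\bar\gamma=\gamma/(1+\gamma\lambda)$. Since $a^2=d\ell/R$, we have

$$a\le q/\ell^4,\quad \gamma=a\sqrt h,\quad \tau=\sqrt n/a,\quad qn\ge\ell,\quad J\le\ell,\quad \gamma\lambda\le1/8. \tag{3}$$

**Smoothing.** Define

$$\phi(x)=-\theta\log\mathbb E e^{-f(x+\sqrt hz)/\theta},\qquad \Phi=\phi+\tfrac\lambda2\|\cdot\|^2.$$

Let $\rho_x(z)\propto e^{-f(x+\sqrt hz)/\theta}$ be a density relative to $\mathcal N(0,I)$. Differentiation and Gaussian integration by parts give

$$\nabla\phi(x)=\mathbb E_{\rho_x}\nabla f(x+\sqrt hz),\qquad \sqrt h\,\mathbb E_{\rho_x}z=-\gamma\nabla\phi(x),\qquad \gamma\nabla^2\phi(x)=I-\mathrm{Cov}_{\rho_x}(z).$$

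By Prékopa's theorem, $\phi$ is convex. It is also 1-Lipschitz and $1/\gamma$-smooth. Hence $\Phi$ is $\lambda$-strongly convex and $1/\bar\gamma$-smooth. The subgradient inequality and Jensen's inequality give $-h/(2\theta)\le\phi-f\le\sqrt{hd}$, so

$$|\Phi-f_\lambda|\le\theta d\le\eta N. \tag{4}$$

**A Markov kernel.** For $\kappa>0$ and $v\in\mathbb R^d$, put $\alpha=h\kappa/(1+h\kappa)$. The kernel $P_{\kappa,v}$ draws $z^*\sim\rho_x$ and moves $x$ to

$$(1-\alpha)(x+\sqrt hz^*)+\alpha v+\sqrt{(1-\alpha)h}\,\zeta. \tag{5}$$

This is one Gibbs sweep for the joint density of $(x,x')$ proportional to

$$\exp\big(-f(x')/\theta-\|x-x'\|^2/(2h)-\kappa\|x-v\|^2/2\big).$$

It therefore preserves the marginal density proportional to $\exp(-\phi(x)/\theta-\kappa\|x-v\|^2/2)$. In particular, $P_{\lambda/\theta,0}$ preserves $e^{-\Phi/\theta}$. With $\kappa=\lambda/\theta+s^{-2}$ and $v=y/(s^2\kappa)$, the kernel preserves

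$$\pi_y(x)\propto\exp\big(-\Phi(x)/\theta-\|x-y\|^2/(2s^2)\big).$$

## Distributed Momentum SGD with Nearly Linear Communication

All proofs are in the Appendix.

### Sequential Momentum SGD with Noisy Sums

We first describe the process to be simulated. It keeps momentum buffers $m=(m^0,\dots,m^J)$, with kinetic energy

$$W(m)=\frac\eta2\Big(\|m^0\|^2+J\sum_{i=1}^J\|m^i-m^{i-1}\|^2\Big).$$

Only $m^0$ moves the model. The other buffers play the role of error compensation at longer time scales.

Under the density proportional to $e^{-W/\theta}$, the vectors $m^i/\tau$ form a Brownian motion observed at times $w_i=1+i/J$. To *refresh level $j$* means to draw, for $i=j,j-1,\dots,0$ in turn,

$$m^i\sim\frac{w_i}{w_{i+1}}\;\mathcal N\Big(m^{i+1},\ \frac{w_{i+1}}{w_i}\frac{\tau^2}JI\Big). \tag{6}$$

This samples $m^0,\dots,m^j$ from their conditional law given the other buffers. Let $2^{j(r)}$ be the largest power of two dividing $r$.

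> **Algorithm 1: Sequential reference process**
>
> **Input:** $y=y_0$. Draw $m$ with density proportional to $e^{-W/\theta}$.
>
> For each segment $r=1,\dots,R$:
> 1. Draw $x\sim\pi_y$.
> 2. For $t=1,\dots,n$:
>    - *Drift:* set $x_t=x-\eta m^0$.
>    - *Kick:* draw a fresh estimate $\hat g_t$ of $\nabla\phi(x_t)$, and add $\hat g_t+\lambda x_t$ to every buffer.
>    - *Diffuse:* draw $x$ by one step of $P_{\lambda/\theta,0}$ from $x_t$.
> 3. If $r<R$, draw $y\sim\mathcal N(x,s^2I)$ and refresh level $j(r)$.
>
> **Output:** one of the $N$ points $x_t$, chosen uniformly.

**Theorem 1.** *Let $f$ be convex and 1-Lipschitz, and assume (2). If the estimates $\hat g_t$ are unbiased with second moment $O(1)$, the output $\hat x$ of Algorithm 1 satisfies*

$$\mathbb Ef_\lambda(\hat x)-\min f_\lambda\le0.8\big(f_\lambda(y_0)-\min f_\lambda\big)+\frac C{\lambda N}.$$

The last term is the error of ordinary SGD with $N$ samples. Thus the injected noise costs only a constant factor.

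### Parallel Simulation with Compressed Messages

Each segment will have one *owner*. The owner first generates the path of the segment while evaluating only an $O(1/K)$ fraction of its gradients. It evaluates the rest later, in parallel with the other owners.

The other workers never learn this path. Each generates its own version from the same public Gaussian vectors, and uses that version to decode the owner's messages. Two primitives make this possible.

**Lemma 1 (Sampling near a shared Gaussian).** *Let $p\in(0,1]$. Let $V$ be convex, with an oracle for unbiased subgradients of norm at most $b\le p/\ell^2$. Let $\rho=e^{-V}/\mathbb Ee^{-V(z)}$, and let $z^*$ have density $\rho$ relative to $\mathcal N(0,I)$.*

*(a) There is a procedure that, given $z$, makes at most $\ell$ calls, and $O(1)$ calls in expectation. It returns $u(z)$ with $\|u\|\le b\ell$ and $\mathbb E[\|u\|^2\mid z]\le Cb^2$. The error $b^{-1}\mathbb E\|\mathbb E[u\mid z]-\rho(z)\nabla V(z)\|$ is negligible.*

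*(b) There is a procedure $\mathsf{Tilt}_p(V)$ that takes fresh public $z,\zeta$ and returns $z+\zeta/2+\Delta$, with $\|\Delta\|\le\sqrt\ell$. With probability $1-p$ it makes no call and $\Delta=0$. Otherwise it runs (a) once. Its output is within negligible total variation of $z^*+\zeta/2$, where $z^*$ and $\zeta$ are independent. Also $\|\mathbb E\Delta-\mathbb Ez^*\|$ is negligible.*

For $V=-\langle\mu,\cdot\rangle$, part (b) turns bounded unbiased estimates of $\mu$ into a sample from $\mathcal N(\mu,\frac54I)$.

**Lemma 2 (Correlated sampling).** *There is a procedure $\mathsf{Publish}(\mu,\sigma,\beta)$ in which a worker holding $\mu$ draws $Y\sim\mathcal N(\mu,\sigma^2I)$ and uploads $O(\beta^2+\ell)$ bits. Every worker holding a guess within distance $\beta\sigma$ of $\mu$ recovers $Y$ exactly, except with negligible probability.*

**Deferred gradients.** At $x_t$, define $\hat g_t=u(z)/a$. Here $z$ is fresh and private, and Lemma 1(a) is applied to $V=f(x_t+\sqrt h\,\cdot)/\theta$ with $b=a$. Thus $\|\hat g_t\|\le\ell$, the second moment is $O(1)$, and the bias relative to $\nabla\phi(x_t)$ is negligible.

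We regard $\hat g_t$ as drawn together with $x_t$, but make its oracle calls only when its value is first needed. Since calls use independent samples, this changes no distribution.

**Local steps.** The following operation applies $P_{\kappa,v}$ and then subtracts $\eta\sum_{i\le t}\hat g_i$, without evaluating that sum:

$$\mathsf{Step}_{\kappa,v}(x,t)=(1-\alpha)(x+\sqrt hZ_1)+\alpha v+\tfrac{\sqrt h}2Z_2+\sqrt{h\big(1-\alpha-\tfrac{(1-\alpha)^2}4-\tfrac5{16}\big)}\;\zeta. \tag{7}$$

Here $\zeta$ is fresh and public, and

$$Z_1=\mathsf{Tilt}_q\big(f(x+\sqrt h\,\cdot)/\theta\big),\qquad Z_2=\mathsf{Tilt}_q\Big(\tfrac{2\eta}{\sqrt h}\big\langle\textstyle\sum_{i\le t}\hat g_i,\cdot\big\rangle\Big).$$

The oracle for $Z_2$ returns $2\eta t\hat g_I/\sqrt h$ for a uniform index $I\le t$, or zero if $t=0$. Its norm is at most $2a\ell\le q/\ell^2$. Both of our kernels have $\alpha\le1/4$, so the square root in (7) is defined.

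A *rehearsal* of a segment starts from public $y$ and $m^0$. With the parameters $(\kappa,v)$ of $\pi_y$, it applies $\mathsf{Step}_{\kappa,v}(\cdot,0)$ a total of $n$ times, starting at $v$. It subtracts $\eta m^0$ to obtain $x_1$, and continues with

$$x_{t+1}=\mathsf{Step}_{\lambda/\theta,0}(x_t,t)-\eta\Big(m^0+\lambda\sum_{i\le t}x_i\Big)\quad(t<n),\qquad x_{n+1}=\mathsf{Step}_{\lambda/\theta,0}(x_n,0).$$

Let $M=\lceil qn\rceil$. The total kick of the rehearsal, and a cheap estimate of it, are

$$S=\sum_{t\le n}(\hat g_t+\lambda x_t),\qquad \tilde S=\frac nM\sum_{i\le M}\hat g_{I_i}+\lambda\sum_{t\le n}x_t,$$

where the indices $I_i$ are independent and uniform.

**Messages.** Let $S_r$ be the owner's total kick in segment $r$, and let $j=j(r)$. The buffer $m^{j+1}$ was last refreshed after segment $r-2^j$, or initialized if $r=2^j$. Since then it has gained the sum of $S_{r'}$ over the *block* $r-2^j<r'\le r$. By (6), the refresh needs only a noisy version of this sum.

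Put $\sigma=\tau/(2\sqrt{KJ})$. Each owner in the block publishes one *share*.

- *Long block* ($2^j\ge K$). The owner will know its $2^j/K$ totals exactly. It runs $\mathsf{Publish}$ on their sum, with noise $\sigma$ and $\beta=C\ell\sqrt{2^j/K}$. Each receiver guesses the corresponding sum of its own estimates $\tilde S$.
- *Short block* ($2^j<K$). The owner has one segment in the block. It draws $Z_1,\dots,Z_M$ from $\mathsf{Tilt}_1(-\langle\mu,\cdot\rangle)$, where $\mu=\sum_t\hat g_t/(\sigma\sqrt M)$. It then runs $\mathsf{Publish}$ on $\lambda\sum_tx_t+\frac\sigma{\sqrt M}\sum_iZ_i$, with noise $\sigma$ and $\beta=C\ell^{3/2}$. Each receiver guesses its own $\tilde S$ plus $\frac\sigma{\sqrt M}\sum_i(z_i+\zeta_i/2)$.

In a short block, the oracle for $\mu$ returns $n\hat g_I/(\sigma\sqrt M)$. Its norm is at most $2a\ell\sqrt{KJ/q}\le\ell^{-2}$, as Lemma 1 requires.

> **Algorithm 2: Distributed simulation**
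>
> **Input:** public $y=y_0$. Draw the initial $m$ publicly.
>
> For each segment $r=1,\dots,R$, owned by worker $r\bmod K$:
> 1. Every worker rehearses the segment and computes its $\tilde S$. The public Gaussian vectors are common. All other randomness is private.
> 2. If $K$ divides $r$, all workers in parallel finish evaluating the gradients of the last segment they owned.
> 3. If $r<R$, the owner produces $y$ by $\mathsf{Publish}(x_{n+1},s,C\ell^{3/2})$. Each receiver guesses its own $x_{n+1}$.
> 4. If $r<R$, the owners in the block publish their shares. Everyone adds the shares to the last public value of $m^{j(r)+1}$, adds public Gaussian noise to reach the variance in (6), and completes the refresh publicly.
>
> **Output:** the owner's point $x_t$ at a public uniform index $(r,t)$.

**Theorem 2.** *Under Assumptions 1 and 2 and condition (2), Algorithm 2 can be run in $O(N/K)$ parallel steps, with $O(Kd\ell^{17})$ bits uploaded per worker. Its output is within negligible total variation of the output of Algorithm 1, run with estimates that satisfy the hypothesis of Theorem 1.*

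The number of bits does not depend on the segment length $n$. Longer training only lengthens the segments. This gives the main result.

**Theorem 3.** *There is an absolute constant $C$ such that the following holds. Suppose that Assumptions 1 and 2 hold, $T\ge2$, and $T\ge CK^2d\log^{16}T$. Then a protocol with shared randomness takes at most $T$ parallel steps and outputs a public $\hat x$ with*

$$\mathbb Ef(\hat x)-f^*\le\frac{CGD}{\sqrt{KT}}.$$

*Each worker uploads at most $CKd\log^{17}T$ bits, and the server broadcasts at most $CK^2d\log^{17}T$ bits.*

This error is optimal even for a single machine that makes $KT$ oracle calls. Known techniques give the following lower bound on communication.

**Proposition 1.** *Suppose that a protocol takes $T$ parallel steps, uploads at most $B$ bits in total, and has a public output. Under Assumptions 1 and 2, its worst-case expected error is at least $cGD\min\{1,\sqrt{d/(TB)}\}$.*

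Hence linear speedup needs $\Omega(Kd)$ bits in total, and Theorem 3 achieves it with $\tilde O(K^2d)$.

## Conclusions

With identical data, a convex objective, bounded subgradients and shared randomness, linear speedup costs each worker an upload of $\tilde O(K)$ model-sized vectors once $T\ge\tilde\Omega(K^2d)$. Further training adds only logarithmic factors.

Several limitations remain. The upper and lower bounds differ by a factor $K$. The logarithmic exponents are large and have not been optimized. Every worker performs the arithmetic of every segment, and the decoder in Lemma 2 is not efficient. We also do not know whether bounded variance can replace bounded subgradients.

## Appendix

### A. Proof of Theorem 1

Let $x^*$ minimize $\Phi$. Put $U=\Phi-\Phi(x^*)$ and $H(x,m)=U(x)+W(m)$. We examine the state at the start of each segment, after each kick, and after each diffusion step. Let $\bar H$ be the maximum of $\eta N$ and the values of $\mathbb EH$ at these times. It is finite because all states have finite second moments. Write $\mathrm{Ent}$ for differential entropy.

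**Step 1: draws from $\pi_y$.** For any $x,y$ and $X\sim\pi_y$,

$$\mathbb EU(X)+\frac\theta{2s^2}\mathbb E\|X-y\|^2-\theta\,\mathrm{Ent}(X)\le U(x)+\frac\theta{2s^2}\|x-y\|^2+\frac{3\theta d}2-\frac{\theta d}2\log(2\pi eh). \tag{8}$$

Indeed, $\pi_y$ minimizes the left side over all laws, by the Gibbs variational principle. Compare it with $\mathcal N(x,hI)$, using the smoothness of $U$, $h/\bar\gamma\le2\theta$ and $h\le s^2$.

The same principle gives

$$\mathrm{Ent}(X)\le\mathbb E\|X-y\|^2/(4s^2)+\tfrac d2\log(4\pi s^2).$$

Apply these two inequalities to the transition $x\to y\to X$ between segments. We have $U\ge0$, $\mathbb E\|x-y\|^2=s^2d$, $\log(s^2/h)\le\ell$ and $\theta d\ell=\eta N\le\bar H$. Therefore

$$\mathbb E\|X-x\|^2\le Cs^2\bar H/\theta. \tag{9}$$

**Step 2: the energy stays bounded.** Define $\mathcal F=\mathbb EH-\theta\,\mathrm{Ent}(x,m)$. Up to an additive constant, $\mathcal F/\theta$ is the relative entropy with respect to the density proportional to $e^{-H/\theta}$. Diffusion steps, refreshes and transitions $x\to y\to X$ preserve that density. By data processing, they do not increase $\mathcal F$.

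Now consider a drift followed by a kick, and let $k_t=\hat g_t+\lambda x_t$. Fix the fresh random seed of the estimate. The drift and the kick are then measurable shears, so they are bijections that preserve Lebesgue measure. Averaging over the independent seed cannot decrease entropy.

For the energy, convexity and the definition of $W$ give

$$U(x_t)-U(x)\le-\eta\langle\nabla\Phi(x_t),m^0\rangle,\qquad W(m+k_t\mathbf 1)-W(m)=\eta\langle k_t,m^0\rangle+\tfrac\eta2\|k_t\|^2.$$

The inner products cancel in expectation, so $\mathcal F$ increases by at most $\frac\eta2\mathbb E\|k_t\|^2$. Since $\lambda\|x^*\|\le1$ and $U\ge\frac\lambda2\|\cdot-x^*\|^2$, we have $\mathbb E\|k_t\|^2\le C+8\lambda\bar H$. The total increase over the epoch is thus at most $C\eta N+0.01\bar H$.

Let $Z_W=\int e^{-W/\theta}$. By (8) with $x=y=y_0$, the initial value of $\mathcal F$ is at most

$$U(y_0)+\tfrac32\theta d-\tfrac{\theta d}2\log(2\pi eh)-\theta\log Z_W.$$

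At any examined time, the Gibbs principle and strong convexity give

$$0.99\,\mathbb EH\le\mathcal F+\theta\log\!\int e^{-H/(100\theta)}\le\mathcal F+\theta\log Z_W+\frac{\theta d}2\Big(\log\frac{2\pi\theta}\lambda+(J+2)\log100\Big).$$

Combine these bounds, using $\theta/(\lambda h)\le N^2$ and $\theta d\ell=\eta N$. The result is

$$\bar H\le1.03\,U(y_0)+C\eta N. \tag{10}$$

**Step 3: on average, only part of the energy is potential.** Define

$$\Gamma=\langle x-x^*,m^J\rangle+\tfrac{\bar\gamma}2\|m^J\|^2.$$

Cauchy–Schwarz gives $\|m^J\|^2\le4W/\eta$. Consequently

$$\eta\langle m^0,m^J\rangle\le3W,\qquad |\Gamma|\le\big(\sqrt{2/(\eta\lambda)}+2n\big)H\le0.005\,NH.$$

The diffusion step has mean $x_t-\bar\gamma\nabla\Phi(x_t)$ and is conditionally independent of $k_t$. Let $m$ denote the buffers before the kick. The conditional expected change of $\Gamma$ in one iteration is

$$-\eta\langle m^0,m^J\rangle+\langle x_t-x^*,\nabla\Phi(x_t)\rangle-\bar\gamma\|\nabla\Phi(x_t)\|^2+\tfrac{\bar\gamma}2\mathbb E\|k_t\|^2\ \ge\ U(x_t)-3W(m).$$

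Here we used $\mathbb E\|k_t\|^2\ge\|\nabla\Phi(x_t)\|^2$ and the inequality $\langle x-x^*,\nabla\Phi(x)\rangle\ge U(x)+\frac{\bar\gamma}2\|\nabla\Phi(x)\|^2$ for smooth convex functions.

A refresh leaves $m^J$, and hence $\Gamma$, unchanged. By (9), a transition between segments changes $\mathbb E\Gamma$ by at most

$$C\bar Hs/\sqrt{\theta\eta}=C\sqrt q\,n\bar H\le0.01\,n\bar H.$$

Let $\Sigma$ be the sum of $\mathbb EU(x_t)$ over all $N$ iterations. Before the first kick of a segment, $\mathbb EW\le\bar H$. Before kick $t\ge2$, we have $\mathbb EW\le\bar H-\mathbb EU(x_{t-1})$. Since also $\mathbb EU(x_n)\le\bar H$, these kinetic energies sum to at most $R(n+1)\bar H-\Sigma$. Telescoping $\Gamma$ gives

$$\Sigma\le3\big(R(n+1)\bar H-\Sigma\big)+0.02\,N\bar H.$$

Hence $\Sigma/N\le0.77\bar H$. Together with (10) and (4), this proves the theorem. ∎

### B. Proofs of the Primitives

**Proof of Lemma 1(a).** Given $z,z'$, put $z_\psi=z'\cos\psi+z\sin\psi$. Draw $\psi$ uniformly from $[0,\pi/2]$, and call the oracle at $z_\psi$ to obtain $g$. Set $\omega=\frac\pi2\langle g,\dot z_\psi\rangle$. For almost every pair,

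$$\mathbb E[\omega\mid z,z']=V(z)-V(z')=:A.$$

Let $\omega^c$ be $\omega$ clipped to $[-\frac12,\frac12]$, and let $\bar A=\mathbb E[\omega^c\mid z,z']$. The vector $\dot z_\psi$ is standard Gaussian and independent of $(z_\psi,g)$. Therefore

$$\|A-\bar A\|_{L^2}\le\|\omega-\omega^c\|_{L^2}\le Ce^{-c/b^2},$$

which is negligible.

A *trial* draws a fresh $z'$ and performs a Poisson(1) number of tests. Each test draws a fresh $\omega^c$ and passes with probability $\frac12+\omega^c$. The trial succeeds if all tests pass. Given $z$, this has probability $e^{-1/2}L(z)\ge1/e$, where $L(z)=\mathbb E_{z'}e^{\bar A}$.

Let $\hat\rho$ be $e^{-1/2}$ times the number of trials up to the first success. Then $\mathbb E[\hat\rho\mid z]=1/L(z)$. On the other hand, $1/\rho(z)=\mathbb E_{z'}e^A$ and $\rho(z)e^A=\rho(z')$. It follows that

$$\mathbb E\big|1/L-\rho\big|\le e^{1/2}\,\mathbb E\big[\rho(z)|e^A-e^{\bar A}|\big]\le C\,\mathbb E\big[(\rho(z)+\rho(z'))|A-\bar A|\big].$$

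Gaussian concentration gives $\|\rho\|_{L^2}\le e^{b^2}$, so this is negligible.

Return $\hat\rho$ times a fresh oracle value at $z$. If the number of trials plus calls would exceed $\ell$, stop and return zero. That number has an exponential tail, uniformly in $z$. Stopping therefore changes the conditional mean by $b$ times a negligible amount, and the cost and moment bounds follow. ∎

**Proof of Lemma 1(b).** With probability $1-p$, put $\zeta'=\zeta$. Otherwise draw $t$ uniformly from $[0,1]$ and a private $z'$, and compute

$$\hat u=u\big(tz+\sqrt{1-t^2}\,z'\big),\qquad v=-2\hat u/p.$$

Note that $\|v\|\sqrt\ell\le1$. If $-\|v\|\sqrt\ell\le\langle v,\zeta\rangle<0$, reflect $\zeta$ in the hyperplane $v^\perp$ with probability $|\langle v,\zeta\rangle|$. In all other cases leave $\zeta$ unchanged. Call the result $\zeta'$, and output $z+\zeta'/2$.

Then $\Delta=(\zeta'-\zeta)/2$ has norm at most $\sqrt\ell$. In the active case, given $z$ and $v$, the density of $\zeta'$ relative to $\mathcal N(0,I)$ is

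$$1+\langle v,\cdot\rangle\,\mathbf 1\{|\langle v,\cdot\rangle|\le\|v\|\sqrt\ell\}.$$

Write $\approx$ for equality up to a negligible error. For measurable $\chi:\mathbb R^d\to[0,1]$, put $\Psi(x)=\mathbb E\chi(x+\zeta/2)$. Then $\nabla\Psi(x)=2\,\mathbb E[\zeta\chi(x+\zeta/2)]$ has norm at most 2. Dropping the indicator and using part (a),

$$\mathbb E\chi(z+\zeta'/2)\approx\mathbb E\Psi(z)-\mathbb E\langle\nabla\Psi(z),\hat u\rangle\approx\mathbb E\Psi(z)+\int_0^1\mathbb E\big\langle\nabla\Psi(z),\nabla\rho(tz+\sqrt{1-t^2}z')\big\rangle\,dt.$$

By the Gaussian covariance identity, the integral equals $\mathrm{Cov}(\Psi(z),\rho(z))$. The right side is therefore $\mathbb E[\Psi(z)\rho(z)]=\mathbb E\chi(z^*+\zeta/2)$. The errors are uniform in $\chi$, which proves the total variation bound.

The same density formula gives $\mathbb E\Delta\approx-\mathbb E\hat u\approx\mathbb E\nabla\rho(z)=\mathbb Ez^*$. ∎

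**Proof of Lemma 2.** Take a fresh public Poisson process of unit intensity on $\mathbb R^d\times(0,\infty)$. Mark each point with an independent random bit string. Let $p_\mu$ be the density of $\mathcal N(\mu,\sigma^2I)$.

The sender selects the point $(Y,t)$ that minimizes $t/p_\mu(Y)$. Then $Y\sim p_\mu$, and the minimum is exponential with mean one.

Suppose that $\|\mu-\mu'\|=\delta\sigma$ with $\delta\le\beta$. Then $\log(p_\mu/p_{\mu'})(Y)\sim\mathcal N(\delta^2/2,\delta^2)$. Hence

$$t/p_{\mu'}(Y)\le L:=\ell e^{\beta^2+\ell}$$

except with probability $2e^{-\ell}$. The expected number of points that satisfy this inequality is $L$.

The sender uploads the first $\lceil\log_2L\rceil+\ell$ bits of its mark. The receiver looks for this prefix among the points that satisfy the inequality. A false match has probability at most $2^{-\ell}$. ∎

### C. Proof of Theorem 2

Say that a random vector $Y$ has *scale* $\varsigma$ if $\mathbb E\cosh(\|Y\|/\varsigma)\le2$. Scales add under addition of vectors, and $\Pr(\|Y\|>\ell\varsigma)\le4e^{-\ell}$. We use the following variant of an argument of Pinelis (1994).

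**Lemma 3.** *Let $Y_0=0$ and $Y_t=\bar Y_t+\varepsilon_t$ for $t\le k$, where $\bar Y_t$ is predictable and $\varepsilon_t$ is a martingale difference. Suppose that*

$$\|\bar Y_t\|\le(1+C/k)\|Y_{t-1}\|+\varsigma/k,\qquad \mathbb E\big[\|\varepsilon_t\|^2e^{\|\varepsilon_t\|/\varsigma}\mid\text{past}\big]\le C\varsigma^2/k.$$

*Then $Y_k$ has scale $O(\varsigma)$. In particular, a sum of $k$ martingale differences of conditional scale $\varsigma$ has scale $O(\varsigma\sqrt k)$.*

*Proof.* The Hessian of $\cosh\|x\|$ is at most $\cosh\|x\|\cdot I$. For centered $\varepsilon$, Taylor's formula gives

$$\mathbb E\cosh\|x+\varepsilon\|\le\cosh\|x\|\,\big(1+\tfrac12\mathbb E[\|\varepsilon\|^2e^{\|\varepsilon\|}]\big).$$

Apply this to $Y_t/(C'\varsigma(1+C/k)^t)$, with $C'$ a large constant, and use $\cosh(x+y)\le e^{y}\cosh x$ for $y\ge0$. Each step multiplies the expected hyperbolic cosine by at most $2^{1/k}$. For the last statement, apply the first with $2\varsigma\sqrt k$ in place of $\varsigma$. ∎

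**Lemma 4 (Rehearsals nearly agree).** *Condition on everything before a segment, and consider two workers' rehearsals, one of them primed. Then $x_{n+1}-x'_{n+1}$ has scale $O(s\sqrt\ell)$. Moreover, $S-\tilde S'$ has mean zero and scale $O(\sigma)$.*

*Proof.* By Lemma 1(b), a call to (7) is the sum of four terms:

- the intended conditional mean;
- a public Gaussian vector, which is the same in both rehearsals;
- a negligible bias;
- a martingale difference of norm $O(\sqrt{h\ell})$ and conditional second moment $O(qh\ell)$.

In the first $n$ steps, the mean map is $x\mapsto(1-\alpha)(x-\gamma\nabla\phi(x))+\alpha v$. It is nonexpansive, because $\phi$ is convex and $1/\gamma$-smooth.

For the remaining steps, put $o_t=x_t+\bar\gamma\sum_{i<t}(\hat g_i+\lambda x_i)$. Apart from public terms and negligible biases, the mean map of the pair $(x_t,o_t)$ is

$$(x,o)\mapsto\big(x-\bar\gamma\nabla\Phi(x),\ o\big)-\eta\Big(\nabla\Phi(x)+\frac{o-x}{\bar\gamma}\Big)(1,1).$$

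The second term is absent in the last step. The first term is nonexpansive, and the second has Lipschitz constant $O(\eta/\bar\gamma)=O(1/n)$. The randomness of $\hat g_t$ adds a martingale difference of norm $O(\gamma\ell)$, which is $O(\sqrt{qh})$ by (3).

Set $o=x$ during the first $n$ steps. Apply Lemma 3 to the difference of the two pairs, with $k=2n$ and $\varsigma=\sqrt{qnh\ell}=s\sqrt\ell$. The final difference has scale $O(s\sqrt\ell)$, which proves the first claim.

Since $S=(o_{n+1}-x_{n+1})/\bar\gamma$, the difference $S-S'$ has scale

$$O(s\sqrt\ell/\gamma)=O(\tau\sqrt{q\ell})=O(\sigma\sqrt{qKJ\ell})=O(\sigma).$$

Given its rehearsal, $\tilde S'-S'$ is centered. By Lemma 3 and (3), it has scale $O(n\ell/\sqrt M)=O(\sigma)$. Finally, $S$ and $S'$ have the same conditional law, because the workers have identical data. So $S-\tilde S'$ is centered. ∎

We now analyze a version of Algorithm 2 with no limit on oracle calls, in which every receiver is handed the sender's sample in each $\mathsf{Publish}$.

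**The law is correct.** Given the past, including all deferred gradients, (7) is within negligible total variation of (5) shifted by $-\eta\sum_{i\le t}\hat g_i$. This follows from Lemma 1(b), since the three Gaussian variances add up to $(1-\alpha)h$. Thus the owner's points follow the drift, kick and diffusion steps of Algorithm 1.

Next we check that the first $n$ steps of a rehearsal sample $\pi_y$. For convex $f$, the kernel that maps $x$ to $x+\sqrt hz^*$, with $z^*\sim\rho_x$, is nonexpansive in the Wasserstein distance $W_2$ (Chen et al. 2022). Indeed, the two potentials are $1/h$-strongly convex and their gradients differ by $(x-x')/h$. The claim follows by coupling their Langevin diffusions synchronously, and by approximation for non-smooth $f$.

Hence $P_{\kappa,v}$ contracts $W_2$ by the factor $1-\alpha$, where $\alpha\ge1/(2qn)$. Its first step from $v$ moves by at most $\gamma+2\sqrt{hd}$ in $L^2$, so the initial distance to $\pi_y$ is at most $(\gamma+2\sqrt{hd})/\alpha$. After $n-1$ steps, the distance is at most $T^Ce^{-c/q}$, which is negligible. The Gaussian term of the last step converts this into a negligible total variation distance.

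Given the past, the shares of a block are independent Gaussians, up to negligible total variation. Their means add up to the total kick of the block. Each has variance at most $\frac94\sigma^2$ per coordinate, so their total variance is below $\tau^2/J$. Step 4 of Algorithm 2 therefore implements (6).

It remains to remove the negligible bias $b(x_t)$ of $\hat g_t$. In the reference process, subtract $b/\|b\|$ from the estimate with probability $\|b\|$. The resulting estimate is unbiased and has second moment $O(1)$. There are at most $T^C$ operations in all, so sequential coupling proves the total variation claim for this version.

**Decoding succeeds.** We check the guesses in the three uses of $\mathsf{Publish}$.

- For $y$, the error has scale $O(s\sqrt\ell)$ by Lemma 4.
- For a long block, the error is a sum of $2^j/K$ vectors $S-\tilde S'$. By Lemma 4 they are martingale differences, so the sum has scale $O(\sigma\sqrt{2^j/K})$.
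- For a short block, the error is $S-\tilde S'+\frac\sigma{\sqrt M}\sum_i(\Delta_i-\mu)$. By Lemmas 1, 3 and 4, it has scale $O(\sigma\sqrt\ell)$.

Each prescribed radius is at least $\ell$ times the corresponding scale. By Lemma 2 and a union bound, all receivers decode correctly except with negligible probability.

**Bits.** Publishing $y$ costs the owner $O(\ell^3)$ bits. A share costs $O(\ell^3)$ bits for each segment it covers, and each segment lies in at most $J$ blocks. Each worker owns $R/K$ segments. It therefore uploads $O(\ell^4R/K)=O(Kd\ell^{17})$ bits.

**Parallel steps.** An active $\mathsf{Tilt}$ makes at most $\ell$ calls to its own oracle. Each of these needs at most $\ell$ calls to $g$. Since $qn\ge\ell$, a Chernoff bound shows that a rehearsal has $O(qn)$ active tilts, except with negligible probability. So a rehearsal, an estimate $\tilde S$ and a short share each cost $O(qn\ell^2)=O(n/K)$ calls. The workers perform these in parallel.

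The cost of each $\hat g_t$ is at most $\ell$ and has conditional mean $O(1)$. Since $n\ge\ell^3$, Azuma's inequality bounds the cost of Step 2 by $O(n)$, except with negligible probability. That step runs $R/K$ times. The total is $O(N/K)$.

Finally, impose these call budgets as hard limits, and use arbitrary default values if a budget is exceeded or a decoding fails. The resulting protocol always respects the stated costs. It differs from the analyzed version with negligible probability. ∎

### D. Proof of Theorem 3

It suffices to use $O(T)$ parallel steps and then replace $T$ by a constant fraction of itself. After discarding fewer than half of the workers, we may assume that $K=2^I$. We may also assume that $T\ge2K^2d\ell^{16}$. Set $\lambda=1/\sqrt{KT}$.

To make a point $x$ public, its holder first replaces it by $0$ if $\|x\|>2/\lambda$. This cannot increase $f_\lambda$. The holder then rounds the point to within $1/(\lambda KT)$ and uploads it in $O(d\ell)$ bits. Rounding increases $f_\lambda$ by $O(1/(\lambda KT))$.

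One worker begins with $T$ steps of projected, suffix-averaged SGD on the ball of radius $1/\lambda$. This ball contains the minimizer of $f_\lambda$, and on it the stochastic subgradients of $f_\lambda$ have norm at most 2. The expected gap is therefore $e_{I+1}\le C/(\lambda T)$ (Rakhlin, Shamir, and Sridharan 2012). The worker makes its point public.

Next run stages $i=I,I-1,\dots,0$. Stage $i$ uses $K_i=K/2^i$ workers, the corresponding $R_i$ from (2), and

$$n_i=\lfloor KT/(8^iR_i)\rfloor\ge K_i\ell^3.$$

Thus (2) holds and $N_i=\Theta(KT/8^i)$. The stage runs Algorithm 2 thirteen times, making each output public and using it as the next input.

All public outputs have norm at most $3/\lambda$, so events of negligible probability have a negligible effect on expected gaps. Since $0.8^{13}<1/16$, Theorems 1 and 2 bound the expected gap after stage $i$ by

$$e_i\le\frac{e_{i+1}}{16}+\frac{C\,8^i}{\lambda KT}.$$

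It follows that $e_0=O(1/(\lambda KT))$. As $\min f_\lambda\le f^*+\lambda/2$, the final output satisfies $\mathbb Ef(\hat x)-f^*=O(1/\sqrt{KT})$.

The number of parallel steps is $T+\sum_iO(T/4^i)=O(T)$. Each worker uploads $\sum_iO(K_id\ell^{17})=O(Kd\ell^{17})$ bits, and the server only relays these bits. ∎

### E. Proof of Proposition 1

Let $\xi\in\{\pm1\}^d$ have independent coordinates with mean $\mu$, where $\mu$ is uniform on $[-\delta,\delta]^d$ and $\delta\le1/2$. Take

$$f(x)=\tfrac12\big(\langle\mu,x\rangle/\sqrt d+(\|x\|-1)_+\big).$$

The oracle returns a subgradient with $\mu$ replaced by $\xi$. Then $\mathbb Ef^*\le-\delta/4$. Projection onto the unit ball does not increase $f$, so we may assume that $\|\hat x\|\le1$.

Fix $\mu$ and all random coins, and give each worker its $T$ samples in advance. Let $Z_k$ be the score of worker $k$'s samples with respect to $\mu$. It is centered, and sub-Gaussian with variance proxy $CT$ in every direction.

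Each transcript $\Pi$ corresponds to a product of events, one for each worker, with probabilities $p_k(\Pi)$. Hence $\|\mathbb E[Z_k\mid\Pi]\|^2\le CT\log(1/p_k(\Pi))$. The $Z_k$ remain independent given $\Pi$, so their conditional means are uncorrelated. The score of the transcript, $Z=\sum_k\mathbb E[Z_k\mid\Pi]$, therefore satisfies

$$\mathbb E\|Z\|^2\le CT\,\mathbb E\log\frac1{\Pr(\Pi)}\le CTB.$$

Integrating by parts in each $\mu_i$ gives

$$|\mathbb E\langle\mu,\hat x\rangle|=\Big|\mathbb E\sum_i\frac{\delta^2-\mu_i^2}2\,\hat x_iZ_i\Big|\le C\delta^2\sqrt{TB}.$$

The expected error is thus at least $\delta/4-C\delta^2\sqrt{TB/d}$. Choosing $\delta=c\min\{1,\sqrt{d/(TB)}\}$ proves the proposition. ∎
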